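\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ld}{\texttt{LD2Z}}
\newcommand{\pd}{\texttt{PD2Z}-$\nu$}

\title{Linear decay to zero is the optimal learning rate\\ for the last iterate of Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear decay to zero (\ld: $\eta_t=\eta(1-t/n)$) works well in practice, yet its known error bounds in Q-learning favour steeper decays and do not explain why the decay should be linear. We optimize the last iterate over all schedules and find the straight line. To each schedule we attach a collision probability $\kappa$. Up to explicit higher-order terms, $\kappa$ is the best constant with which the efficient variance bounds the variance of the last iterate on every Markov decision process with an action gap. Every $n$-step schedule with total step size $T\to\infty$ has $\kappa\ge(1-o(1))\sqrt{T/\pi}/n$. For $T=o(n)$ this bound is attained, and only by asymptotically linear schedules. Plain \ld\ is within a factor $\pi/\sqrt8\approx1.11$ of it. As a consequence, on episodic problems with a long horizon $H$, a sufficient gap and total reward at most one, the minimax squared error of Q-learning is $(1+o(1))\sqrt{H/\pi}/(4n)$. Data-dependent step sizes cannot improve it, and schedules that do not know $n$ need order $H/(n\log H)$ or more. On discounted problems, the smallest possible loss of efficiency of the last iterate has exact order $(1-\gamma)^{-1/2}$.
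\end{abstract}

\section{Introduction}
The theory of Q-learning \cite{WD} is mostly written for constant, polynomial or rescaled linear learning rates. Practitioners increasingly fix the number of steps $n$ and let the rate fall linearly to zero \cite{Bergsma,Defazio}. Bonnerjee, Lou and Wu \cite{BLW} began the study of this choice in Q-learning. For the family \pd, $\eta_t=\eta(1-t/n)^\nu$, they bound the final error by an exponentially small initialization term plus a term of order $n^{-\nu/(2\nu+2)}$, and they describe this as a best-of-both-worlds property.

Their work leaves three questions. Their bound is smallest when $\nu$ grows with $n$, so is anything special about $\nu=1$? What is the best trade-off between forgetting and noise that any schedule can reach? Is advance knowledge of $n$, which they name as the main limitation, really needed?

The answers come from one mechanism. A reward $k$ transitions ahead reaches the estimate through $k$ bootstrapped updates. These spread it over about $\sqrt k$ units of cumulative step size, which averages its noise for free. The step $\eta_t$ can therefore be proportional to $\sqrt{\tau_t}$, where $\tau_t=\sum_{j>t}\eta_j$. In continuous time, the equations $\eta\propto\sqrt\tau$ and $\tau'=-\eta$ describe a linear decay to zero.

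\subsection{Main contributions}
Write $T=\sum_t\eta_t$, and let $v(x)$ be the efficient variance for estimating $Q^\star(x)$.
\begin{itemize}
\item \textbf{The optimal trade-off.} We identify the best compromise between forgetting and variance, together with the schedules that reach it.
\begin{theorem}[Theorems \ref{thm:bound}--\ref{thm:pd}, informal]
Every schedule has a constant $\kappa$, independent of the model and not improvable, such that, up to higher-order terms,
\[
\|Q_n(x)-Q^\star(x)\|\le e^{-(1-\gamma)T}|Q_0-Q^\star|_\infty+\sqrt{\kappa\,v(x)}.
\]
For $1\ll T\ll n$, the minimum of $\kappa$ is $(1+o(1))\sqrt{T/\pi}/n$, and every near-minimizer is close to $\eta_t=(2T/n)(1-t/n)$.
\end{theorem}
\item \textbf{The price of not averaging.} The best schedule loses a factor of exact order $(1-\gamma)^{-1/2}$ against the efficiency bound. Rescaled linear schedules lose at least order $(1-\gamma)^{-1}$ (\S\ref{se:price}).
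\item \textbf{Exact minimax risk.} For episodic problems we determine the minimax risk over all schedules, including its constant. Linear decay lowers the dependence on the horizon from $H$ to $\sqrt H$, and this gain is impossible without knowing $n$ (\S\ref{se:epi}).
\end{itemize}

\subsection{Related literature}
For Lipschitz convex optimization, horizon-dependent schedules make the last iterate rate-optimal \cite{JNN}, and linear decay does so \cite{ZG,Defazio}. Schedules that ignore the horizon lose only a logarithm there \cite{SZ}. For least squares, geometric decay comes within a logarithm of the minimax rate \cite{Ge}. In Q-learning, we show that both the cost of not averaging and the cost of not knowing $n$ are polynomial in the planning horizon.

Li et al.\ \cite{LCCWC} found the worst-case sample complexity of discounted Q-learning and temporal-difference (TD) learning for the classical schedules, and remarked that the last iterate may fail to be locally optimal. Instance-optimal accuracy is known to be attainable by variance reduction \cite{Khamaru,KXWJ} and, asymptotically, by averaging \cite{LYLZJ}; see \cite{Liu} for sharp Gaussian approximations of the average. We know of no earlier result on how close the last iterate can come under an arbitrary schedule.

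Several of our tools are borrowed. The random replay of past samples is the action-replay process of \cite{WD}. Sums of Bernoulli variables were used for averaged fixed-point iterations in \cite{CSV}. The weights $p_0(t)$ below are the moving-average coefficients through which \cite{Bergsma} interprets \ld; our analysis rests on their delayed versions $p_k(t)$. Comparisons with the iteration started at $Q^\star$, and with TD learning of the optimal policy, appear in \cite{BLW,LYLZJ,Wang}. Our tail bound is of the read-$k$ type \cite{GLSS} and is derived from Finner's inequality \cite{Finner}.

\subsection{Notation}
We write $\|X\|=(\E X^2)^{1/2}$, and $|\cdot|_\infty$ for the maximum norm. The constants $c,C>0$ are absolute unless a subscript says otherwise, and may change between lines. The relation $a_n\sim b_n$ means $a_n/b_n\to1$.

\section{Preliminaries of Q-learning}
Consider a finite Markov decision process (MDP) with $D$ state-action pairs $x=(s,a)$. Action sets may depend on the state. At step $t$, each pair receives a reward and a next state $(R_t(x),S_t(x))$ from the model, independently over $t$ and $x$. A \emph{schedule} is any deterministic sequence $\eta_1,\dots,\eta_n\in[0,1]$, not all zero, and
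\begin{equation}\label{eq:Q}
Q_t(x)=(1-\eta_t)Q_{t-1}(x)+\eta_t\Big(R_t(x)+\gamma\max_{a'}Q_{t-1}(S_t(x),a')\Big).
\end{equation}
Let $Q^\star$ be the optimal Q-function, and fix a deterministic optimal policy $\pi^\star$. The \emph{gap} is
\[
g=\min_s\min_{a\ne\pi^\star(s)}\{Q^\star(s,\pi^\star(s))-Q^\star(s,a)\}.
\]
With one action per state, $g=\infty$ and \eqref{eq:Q} is TD learning. The condition $g>0$ is the margin condition of \cite{BLW}.

Put $X_t(x)=(S_t(x),\pi^\star(S_t(x)))$, $P(x,y)=\PP(X_t(x)=y)$ and $G=I-\gamma P$. The Bellman noise $Z_t(x)=R_t(x)+\gamma Q^\star(X_t(x))-Q^\star(x)$ is centered, with variance $\sigma^2(x)$. Define
\[
v(x)=\sum_yG^{-1}(x,y)^2\sigma^2(y),\qquad \bar v=\max_xv(x).
\]
When $g>0$, $v(x)/n$ is the semiparametric efficiency bound for $Q^\star(x)$ \cite{LYLZJ}.

Each schedule defines a random clock. Let $\omega\subset\{1,\dots,n\}$ contain each $t$ independently with probability $\eta_t$, independently of the data. List its elements backwards as $t_0>t_1>\cdots$. Set
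\[
N_t=|\omega\cap(t,n]|,\qquad \tau_t=\E N_t,\qquad s_t^2=\Var N_t,\qquad T=\tau_0,\qquad\bar\eta=\max_t\eta_t,
\]
and
\begin{equation}\label{eq:kappa}
p_k(t)=\PP(t_k=t)=\eta_t\PP(N_t=k),\qquad c_k=\sum_{t=1}^np_k(t)^2,\qquad\kappa=\max_{k\ge0}c_k .
\end{equation}
Thus $c_k$ is the probability that two independent clocks have the same $t_k$. Since $\sum_tp_k(t)\le1$, we have $\kappa\le\max_{k,t}p_k(t)\le\bar\eta$.

\section{Q-learning dynamics with an arbitrary schedule}\label{se:disc}
In this section $\gamma\in(0,1)$, $H=(1-\gamma)^{-1}$, the rewards lie in $[0,1]$, and $Q_0\in[0,H]^D$. The proofs are in Appendix \ref{app:A}.

\subsection{Non-asymptotic error bound}
Our first result reduces a schedule to the two numbers $T$ and $\kappa$.

\begin{theorem}\label{thm:bound}
Suppose that $g>0$ and $\bar\eta H\le1/4$. Then, for every pair $x$,
\[
\|Q_n(x)-Q^\star(x)\|\le e^{-T/H}|Q_0-Q^\star|_\infty+\sqrt{\kappa\,v(x)}+r_n,
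\]
where $r_n=2\bar\eta\sqrt{H\bar v}+H\sqrt{2nD}\exp\{-g^2/(4H^2\bar\eta)\}$. Conversely, for every schedule and every $\gamma$, there are a one-action MDP and a pair $x$ with $v(x)>0$ such that, from $Q_0=Q^\star$,
\[
\|Q_n(x)-Q^\star(x)\|=\sqrt{\kappa\,v(x)}.
\]
\end{theorem}

The first term is also essentially exact: with one state and a deterministic reward, the initial error is multiplied by $\prod_t(1-\eta_t/H)$. For \pd, the first part of $r_n$ is of order $T/n$, and the second is exponentially small in $n/T$.

\subsection{Optimality of linear decay}
A good schedule has large $T$ and small $\kappa$. The next theorem limits this trade-off, with no monotonicity or regularity assumption.

\begin{theorem}\label{thm:lower}
Every schedule with $T\ge C$ satisfies
\[
n\kappa\ge(1-CT^{-1/8})\sqrt{T/\pi}.
\]
If moreover $n\kappa\le(1+\varepsilon)\sqrt{T/\pi}$ for some $\varepsilon\in[0,1]$, then
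\[
\frac1T\sum_{t=1}^n\Big|\eta_t-\frac{2T}n\Big(1-\frac tn\Big)\Big|\le C\big(\sqrt\varepsilon+T^{-1/16}\big).
\]
\end{theorem}

The limit is reached inside the family of \cite{BLW}. We read $\nu=0$ as the constant schedule.

\begin{theorem}\label{thm:pd}
Fix $\nu\ge0$ and put $b=\nu/(\nu+1)$. Let $\eta_t=\eta(1-t/n)^\nu$, where $\eta=\eta(n)\to0$ and $T\to\infty$. Then
\[
n\kappa\sim
\begin{cases}
(\nu+1)\,\Gamma(1+b)\,2^{-1-b}\;T^{1/(\nu+1)},&0\le\nu<1,\\[2pt]
\sqrt{\pi T/8},&\nu=1,\\[2pt]
\frac{\nu+1}2\sqrt{T/\pi},&\nu>1.
\end{cases}
\]
For $\nu=1$, the condition $\eta\to0$ can be weakened to $\eta\le1/4$.
\end{theorem}

\begin{remark}
An exponent $\nu<1$ loses a power of $T$, and an exponent $\nu>1$ loses the factor $(\nu+1)/2$. Letting $\nu\downarrow1$ slowly attains the bound of Theorem \ref{thm:lower}. Plain \ld\ misses it by the factor $\pi/\sqrt8<1.111$, which is caused by the last $O(n/\sqrt T)$ steps.

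For the classical schedules, the identity $1-\prod_t(1-\eta_t)^2=\sum_t(2\eta_t-\eta_t^2)\prod_{j>t}(1-\eta_j)^2$ gives
\begin{equation}\label{eq:classical}
\kappa\ge c_0\ge\tfrac12(1-e^{-2T})\min_t\eta_t .
\end{equation}
Hence $n\kappa$ is at least of order $T$ for $\eta_t=\eta t^{-\alpha}$ with fixed $\alpha\in[0,1)$.
\end{remark}

For a fixed peak $\eta$, the regime of \cite{BLW}, we obtain an explicit constant.

\begin{corollary}\label{cor:fixed}
Let $g>0$ and $\eta_t=\eta(1-t/n)$ with fixed $\eta\in(0,1]$. Then, for every $x$,
\[
\limsup_{n\to\infty}\sqrt n\,\E(Q_n(x)-Q^\star(x))^2\le\tfrac14\sqrt{\pi\eta}\;v(x).
\]
\end{corollary}

By Theorem \ref{thm:lower}, any schedule with $T$ proportional to $n$ has $\kappa$ at least of order $n^{-1/2}$. The rate $n^{-1/4}$ is therefore the necessary price of exponential forgetting, if one asks for a multiple of $\sqrt{v(x)}$ that holds on all MDPs at once.

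\subsection{The price of not averaging}\label{se:price}
Fix $\gamma$, let $Q_0=0$, and choose one schedule for each $n$. The inefficiency of this choice is
\[
\mathcal I=\sup\;\limsup_{n\to\infty}\frac{n\max_x\E(Q_n(x)-Q^\star(x))^2}{\bar v},
\]
where the supremum is over MDPs with discount $\gamma$, $g>0$ and $\bar v>0$.

\begin{theorem}\label{thm:price}
Let $H\ge C$. Every choice of schedules has $\mathcal I\ge c\sqrt H$. The choice
\[
\eta_t=\min\Big\{1,\ \frac{4H}t\Big(1-\frac tn\Big)\Big\}
\]
has $\mathcal I\le C\sqrt H$.
\end{theorem}

\begin{remark}
The factor $1-t/n$ is essential. Take $\eta_t=a/(t+a')$, and an MDP in which one state with a noisy reward leads to an absorbing state with reward $1$. The error at the absorbing state is of order $n^{-a/H}$, so $\mathcal I<\infty$ requires $a\ge H/2$. Then \eqref{eq:classical} gives $\mathcal I\ge H/4$.
\end{remark}

\section{Exact minimax risk for episodic problems}\label{se:epi}
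Now let $\gamma=1$. The states are arranged in layers $H,H-1,\dots,0$, and each transition moves down one layer. Layer $0$ is terminal, with Q-values fixed at zero. Rewards are nonnegative and sum to at most $1$ along every possible trajectory, as in \cite{JA}. We start from $Q_0=0$. The risk of a schedule is
\[
\mathcal R_n=\sup\;\max_x\E(Q_n(x)-Q^\star(x))^2,
\]
where the supremum is over such MDPs with at most $D$ nonterminal pairs and gap at least $g$. The proofs are in Appendix \ref{app:B}.

\begin{theorem}\label{thm:minimax}
Let $H$, $D\ge H$ and $g\in(0,1]$ depend on $n$, with $\log n=o(H)$ and $H\log(nD)=o(ng^2)$. Then
\begin{equation}\label{eq:minimax}
\inf_{\text{schedules}}\mathcal R_n\sim\frac1{4n}\sqrt{\frac H\pi}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] Choose the peak so that $T=H+2\sqrt{H\log n}$. Then \pd\ attains \eqref{eq:minimax} for some sequence $\nu\downarrow1$, and \ld\ is within a factor $\pi/\sqrt8+o(1)$.
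\item[(ii)] Every sequence of schedules attaining \eqref{eq:minimax} satisfies, for each fixed $a>0$,
\[
\sum_{t\ge an}\Big|\eta_t-\frac{2H}n\Big(1-\frac tn\Big)\Big|=o(H).
\]
\item[(iii)] If $D\ge Hn^3$, then \eqref{eq:minimax} remains true when $\eta_1,\dots,\eta_n\in[0,1]$ may be arbitrary measurable functions of the entire data set.
\end{enumerate}
\end{theorem}

The hardest MDP is the \emph{delayed-reward chain}. It has one state and one action in each layer, and its only reward is a Bernoulli$(1/2)$ variable paid on leaving layer $1$. By \eqref{eq:classical} and \eqref{eq:chain} below, the standard schedule $(H+1)/(H+t)$ of \cite{JABJ} has risk at least $(1-o(1))H/(8n)$ on this chain. Linear decay thus saves a factor of order $\sqrt H$. The saving requires knowledge of $n$.

\begin{theorem}\label{thm:anytime}
Let $H\ge C$, and let $\eta_1,\eta_2,\ldots\in[0,1]$ be one infinite sequence, which may depend on $H$. On the delayed-reward chain,
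\[
\limsup_{n\to\infty}\,n\max_x\E(Q_n(x)-Q^\star(x))^2\ge\frac{cH}{\log H}.
\]
\end{theorem}

On this chain, \eqref{eq:Q} coincides with online TD(0) run on $n$ episodes, with one step size per episode. Both lower bounds therefore apply to that algorithm too.

The next result gives finite-sample confidence bounds that need no variance estimate.

\begin{theorem}\label{thm:tail}
Use \ld\ with any $\eta\in(0,1]$, and let $b_\star=\PP(N_0<H)$. For every episodic MDP, every $x$ and every $z>0$,
\begin{align*}
\PP\big(Q_n(x)\le Q^\star(x)-b_\star-z\big)&\le\exp\big(-2z^2\sqrt{n/(5\eta)}\big),\\
\PP\big(Q_n(x)\ge Q^\star(x)+b_\star+z\big)&\le\exp\big(-2z^2\sqrt{n/(5\eta)}\big)+2nD\,e^{-g^2/(2\eta)}.
\end{align*}
\end{theorem}

For the peak in Theorem \ref{thm:minimax}(i), we have $b_\star\le1/n$ and the exponent is of order $nz^2/\sqrt H$. The first inequality needs no gap.

Without a gap, the overestimation effect quantified in \cite{LCCWC} dominates. We record that the same schedule then loses at most a constant.

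\begin{proposition}\label{prop:ties}
Fix $A\ge2$, and take the supremum in $\mathcal R_n$ over all episodic MDPs with at most $A$ actions per state. Suppose that $\log n=o(H)$ and $H^2\le n$. For large $n$, every schedule has $\mathcal R_n\ge cH^2/n$, and the \ld\ schedule of Theorem \ref{thm:minimax}(i) has $\mathcal R_n\le C_AH^2/n$.
\end{proposition}

\section{Discussion \& Limitations}
Linear decay is optimal because it makes $c_k$ nearly constant in $k$: it gives the same effective sample size to rewards at every delay. The same calculation shows that no schedule can replace iterate averaging, which is asymptotically efficient when $g>0$.

Our results concern the last iterate, with one step size in $[0,1]$ shared by all pairs. The upper bounds assume independent synchronous samples and bounded rewards, whereas \cite{BLW} assume only a finite $p$-th moment. The sharp constants require a gap; without one we prove optimality only up to a constant. For discounted problems the gain is relative to the efficient variance of each instance, and we do not claim to improve the worst-case exponents of \cite{LCCWC}. State-dependent schedules and upper bounds under Markovian sampling are not treated.

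\appendix
\section{Proofs for Section \ref{se:disc}}\label{app:A}
We use two auxiliary sequences, both started at $Q^\star$ and driven by the same samples as $Q_t$. The sequence $Q^\diamond_t$ follows \eqref{eq:Q}. The sequence $\bar Q_t$ follows \eqref{eq:Q} with the maximum replaced by the value at the action $\pi^\star(S_t(x))$. Lemmas \ref{lem:bern}--\ref{lem:replay} are proved in Appendix \ref{app:aux}.

\begin{proof}[Proof of Theorem \ref{thm:bound}]
\emph{Step I: linear expansion.} Let $\Delta_t=\bar Q_t-Q^\star$ and $A_t=(1-\eta_t)I+\eta_t\gamma P$. Then $\Delta_t=A_t\Delta_{t-1}+\eta_t(Z_t+M_t)$, with the martingale differences
\[
M_t(y)=\gamma\{\Delta_{t-1}(X_t(y))-(P\Delta_{t-1})(y)\}.
\]
Expanding the products of the $A_j$ gives
\begin{equation}\label{eq:h}
\Delta_n=\sum_th_t(Z_t+M_t),\qquad h_t=\eta_t\prod_{j>t}A_j=\sum_{k\ge0}p_k(t)(\gamma P)^k .
\end{equation}

\emph{Step II: the leading term.} Let $J$ be any set of times. The entries of $P^k$ are nonnegative, so Minkowski's inequality in $\ell^2(J)$ gives
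\[
\sum_{t\in J}h_t(x,y)^2\le G^{-1}(x,y)^2\max_k\sum_{t\in J}p_k(t)^2 .
\]
The variables $Z_t(y)$ are independent. Hence
\begin{equation}\label{eq:lead}
\Big\|\sum_{t\in J}(h_tZ_t)(x)\Big\|^2\le v(x)\max_k\sum_{t\in J}p_k(t)^2\le v(x)\max_{k,\ t\in J}p_k(t).
\end{equation}

\emph{Step III: the remainder.} Let $\mu=\max_{t,y}\|\Delta_t(y)\|$, so that $\|M_t(y)\|\le\mu$. The rows of $h_t$ sum to $\eta_t\prod_{j>t}(1-\eta_j/H)$. These numbers are at most $\bar\eta$, and their sum over $t$ is at most $H$. By orthogonality, $\|\sum_t(h_tM_t)(x)\|\le\mu\sqrt{\bar\eta H}$.

Apply this bound and \eqref{eq:lead} to every initial segment of the schedule. We get $\mu\le\sqrt{\bar\eta\bar v}+\mu/2$, so $\mu\le2\sqrt{\bar\eta\bar v}$. Lemma \ref{lem:replay}(a),(d) now yields
\begin{equation}\label{eq:lin}
\Big\|Q_n(x)-Q^\star(x)-\sum_t(h_tZ_t)(x)\Big\|\le e^{-T/H}|Q_0-Q^\star|_\infty+r_n .
\end{equation}
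Together with \eqref{eq:lead}, this proves the bound.

For the converse, choose $k$ with $c_k=\kappa$. Take a deterministic path from $x$ to an absorbing state, with a single random reward, of variance $\sigma^2$, at the transient state $k$ steps from $x$. Then $M_t=0$ and $v(x)=\gamma^{2k}\sigma^2$. By \eqref{eq:h}, the mean squared error is $c_kv(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Lemma \ref{lem:energy} with $K=\lceil T\rceil$, and use $\kappa\ge\bar c_K$. For the second claim, note also that $\sum_t|\eta_t-\tilde\eta_t|\le K^{3/4}$. Replacing $K$ by $T$ in the linear profile changes the sum by at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pd}]
Put $\bar T=\eta n/(\nu+1)\sim T$, $\beta=\eta\bar T^{-b}$ and $\Lambda=\beta\max(1,T^{b-1/2})$. Then $\beta\to0$ and $n\beta\sim(\nu+1)T^{1-b}$. Comparing sums with integrals gives $\tau_t\le\bar T(1-t/n)^{\nu+1}\le\tau_{t-1}$, so
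\begin{equation}\label{eq:profile}
\beta\tau_t^b\le\eta_t\le\beta(\tau_t+\eta_t)^b .
\end{equation}
For large $n$ we have $s_t^2\ge3\tau_t/4$. Lemma \ref{lem:bern}(a) then gives $p_k(t)\le C\beta(1+\tau_t)^{b-1/2}\le C\Lambda$.

\emph{Step I: localization.} For $a\ge1$, let $W_k=\{t:|\tau_t-k|\le a\sqrt{k+1}\}$. Let $t'$ be the first time with $\tau_{t'}<k-a\sqrt{k+1}$, and $t''$ the last time with $\tau_{t''}>k+a\sqrt{k+1}$. Whenever these times exist, Chebyshev's inequality gives
\[
\PP(t_k\ge t')=\PP(N_{t'-1}\ge k+1)\le a^{-2},\qquad \PP(t_k\le t'')\le\PP(N_{t''}\le k)\le2/a .
\]
So the times outside $W_k$ contribute at most $C\Lambda/a$ to $c_k$, uniformly in $k$ and $n$. Below we let $n\to\infty$ and then $a\to\infty$.

\emph{Step II: fixed $k$.} On $W_k$ and at all later times, the steps are $O(\beta)$. By Poisson approximation and \eqref{eq:profile}, uniformly on $W_k$,
\[
\PP(N_t=k)=e^{-\tau_t}\tau_t^k/k!+o(1),\qquad \eta_t/\beta=\tau_t^b+o(1).
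\]
The sum defining $c_k$ is a Riemann sum with mesh $\tau_{t-1}-\tau_t=\eta_t$. Therefore
\[
c_k=\beta m_k+o(\Lambda),\qquad m_k=\int_0^\infty\frac{\tau^{2k+b}e^{-2\tau}}{k!^2}\,d\tau=\frac{\Gamma(2k+1+b)}{2^{2k+1+b}\,k!^2}.
\]
For $b\le1/2$ we have $m_{k+1}/m_k=(2k+1+b)(2k+2+b)/(2k+2)^2<1$.

\emph{Step III: $k\to\infty$.} If $W_k$ is nonempty, then $k\le(1+o(1))T$. On $W_k$ we have $\eta_t\sim\beta k^b$, and $s_t^2$ varies by $O(\sqrt k)$. Moreover $s_t^2\ge(\vartheta-o(1))k$, where $\vartheta=1$ if $\eta\to0$. If $\nu=1$ and $\eta\le1/4$, we can take $\vartheta=5/6$, because
\begin{equation}\label{eq:ldvar}
s_t^2=\frac{\eta j(j-1)}{2n}\Big(1-\frac{\eta(2j-1)}{3n}\Big)\ge\tau_t\Big(1-\frac{2\eta}3\Big),\qquad j=n-t .
\end{equation}
Use Lemma \ref{lem:bern}(b) and $\int\phi^2=1/(2\sqrt\pi)$. The mesh is at most $1=o(\sqrt k)$, so a Riemann sum gives
\[
c_k\le\frac{\beta\min(k,T)^{b-1/2}}{2\sqrt{\pi\vartheta}}+o(\Lambda).
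\]
Equality holds when $\eta\to0$ and $k=\lfloor T-T^{3/4}\rfloor$, since the whole window then lies in $[0,T]$.

\emph{Step IV: the maximum.} Along subsequences, the maximizing $k$ is either constant or tends to infinity. If $\nu<1$, Step III contributes $o(\beta)$. If $\nu=1$, it contributes at most $0.310\beta$ for large $n$, whereas $m_0=\sqrt{\pi/32}>0.313$. In both cases $\kappa\sim\beta m_0$. If $\nu>1$, Step II contributes $o(\Lambda)$, and Step III gives $\kappa\sim\Lambda/(2\sqrt\pi)$. Substituting the value of $\beta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
The last $m=\lceil n^{2/3}\rceil$ steps form an \ld\ schedule with peak $\eta m/n$ and total step size of order $n^{1/3}$. By Theorem \ref{thm:pd}, it has $\kappa\sim\frac14\sqrt{\pi\eta/n}$. Apply Theorem \ref{thm:bound} conditionally on $Q_{n-m}\in[0,H]^D$. The other terms are $O(n^{-1/3})=o(n^{-1/4})$.
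\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
\emph{Step I: lower bound.} Let $K=\lfloor H/2\rfloor$, and take $w_k$ from Lemma \ref{lem:energy}. Consider a deterministic path $x_0,\dots,x_K$. For $k<K$, the reward at $x_k$ is $(1\pm\sqrt{w_k})/2$ with equal probabilities. The state $x_K$ is absorbing, with reward $1$. Here $\bar v\le1/4$.

If $T<K$, the error at $x_K$ is at least $H(1-T/H)\ge H/2$. So $\mathcal I=\infty$ unless $T\ge K$ for all large $n$. In that case, since $\gamma^{2K}\ge1/4$, Lemma \ref{lem:energy} gives
\[
\Var Q_n(x_0)=\tfrac14\sum_{k<K}\gamma^{2k}w_kc_k\ge\bar c_K/16\ge c\sqrt H/n .
\]

\emph{Step II: upper bound.} Fix the MDP, and let $m=\lfloor n^{2/3}\rfloor$. The steps after time $m$ are at most $4H/m$, and their sum is at least $4H(\log(n/m)-2)$. Apply \eqref{eq:lin} to these steps. It shows that $Q_n-Q^\star=\sum_{t>m}h_tZ_t+o(n^{-1/2})$ in $L^2$.

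Put $n_i=\lfloor n2^{-i}\rfloor$ and $J_i=(n_{i+1},n_i]\cap(m,n]$. For $t\in J_0$, $j=n-t$ and large $n$,
\[
\eta_t\le8Hj/n^2,\qquad s_t^2\ge Hj(j-1)/n^2 .
\]
Lemma \ref{lem:bern}(a) gives $p_k(t)\le C\sqrt H/n$; for $j\le1$ use $p_k(t)\le\eta_t$. By \eqref{eq:lead}, the block $J_0$ contributes variance at most $C\sqrt H\bar v/n$.

For $i\ge1$, first replace the steps in $(n_i,n_1]$ by zero. For $t\in J_i$ we have $\eta_t\le2^{i+3}H/n$, and the steps in $J_0$ still ensure $s_t^2\ge cH$. By Lemma \ref{lem:bern}(a) and \eqref{eq:lead}, each coordinate of the modified sum over $J_i$ has variance at most $C2^i\sqrt H\bar v/n$.

The matrices $A_j$ commute. Restoring the deleted steps therefore multiplies this sum by $\prod_{n_i<j\le n_1}A_j$. This matrix is nonnegative, and its row sums are at most $\exp(-\sum_{n_i<j\le n_1}2/j)\le4^{2-i}$. So $J_i$ contributes at most $C8^{-i}\sqrt H\bar v/n$. The blocks are independent, and we sum over $i$.
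\end{proof}

\section{Proofs for Section \ref{se:epi}}\label{app:B}
\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{Step I: a variance bound without remainder.} Fix two clocks $\omega,\omega'$, and let $x_k,x_k'$ be their paths from $x$ in Lemma \ref{lem:replay}(b). Reveal the samples one layer at a time, starting from the layer of $x$. Both $Z_{t_k}(x_k)$ and $Z_{t'_k}(x'_k)$ are martingale differences in $k$ for this filtration.

If $t_k\ne t_k'$, these two variables are conditionally independent. If $t_k=t_k'$, Cauchy--Schwarz bounds their covariance by their common variance $\sigma_k^2=\sum_yP^k(x,y)\sigma^2(y)$. The sum $\sum_k\sigma_k^2$ is the variance of the total reward under $\pi^\star$, so it is at most $1/4$. Averaging over independent $\omega,\omega'$ gives
\begin{equation}\label{eq:mc}
\E(\bar Q_n(x)-Q^\star(x))^2\le\sum_kc_k\sigma_k^2\le\kappa/4 .
\end{equation}

\emph{Step II: upper bound.} By \eqref{eq:mc} and Lemma \ref{lem:replay}(a),(d),
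\[
\sqrt{\mathcal R_n}\le\tfrac12\sqrt\kappa+\PP(N_0<H)+\sqrt{2nD}\,e^{-g^2/(4\bar\eta)} .
\]
Take \pd\ with $\nu\in[1,2]$ and $T$ as in (i). Then $T\sim H$ and $\bar\eta\le CH/n\to0$. For large $n$, Chernoff's bound gives $\PP(N_0<H)\le e^{-(T-H)^2/(2T)}\le1/n$. The last term is $o(1/n)$ by assumption. Theorem \ref{thm:pd} and a diagonal choice of $\nu\downarrow1$ give the upper bounds in \eqref{eq:minimax} and (i).

\emph{Step III: lower bound.} On the delayed-reward chain, write the reward at step $t$ as $(1+\epsilon_t)/2$, with independent signs $\epsilon_t$. Put $b_k=\PP(N_0\le k)=1-\sum_tp_k(t)$. Unrolling \eqref{eq:Q}, the error at the pair $x$ in layer $k+1$ satisfies
\begin{equation}\label{eq:chain}
Q_n(x)-Q^\star(x)=\tfrac12\Big(\sum_tp_k(t)\epsilon_t-b_k\Big),\qquad \E(Q_n(x)-Q^\star(x))^2=\frac{c_k+b_k^2}4 .
\end{equation}
Take $w_k$ from Lemma \ref{lem:energy} with $K=H$, and set $w_k'=(1-H^{-1/4})w_k+H^{-1/4}\mathbf 1\{k=H-1\}$. If $T\ge H-H^{3/4}$, the lemma applies. Otherwise Chebyshev's inequality gives $b_{H-1}\ge1/2$, and $H^{-1/4}/4\ge\sqrt H/n$ for large $n$. In either case, uniformly over schedules,
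\begin{equation}\label{eq:mix}
\sum_{k<H}w'_k(c_k+b_k^2)\ge(1-o(1))\frac1n\sqrt{\frac H\pi}.
\end{equation}
This proves \eqref{eq:minimax}. A schedule attaining \eqref{eq:minimax} must fall in the first case, with $n\bar c_H\le(1+o(1))\sqrt{H/\pi}$. The second part of Lemma \ref{lem:energy} then gives (ii).

\emph{Step IV: data-dependent steps.} Take $n^3$ disjoint copies of the chain. The first identity in \eqref{eq:chain} holds pathwise, with $p_k$ and $b_k$ computed from the realized steps. Let $\widehat\Sigma$ be the average over the copies of $ee^\top$, where $e=(\epsilon_1,\dots,\epsilon_n,1)^\top$. Its Frobenius distance $\zeta$ from the identity satisfies $\E\zeta^2\le(n+1)^2/n^3\to0$.

The average squared error in layer $k+1$ is at least $(1-\zeta)_+(c_k+b_k^2)/4$. Weight this by $w_k'$, apply \eqref{eq:mix} pathwise, and take expectations. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:anytime}]
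Write $c_k(n)$ and $b_k(n)$ for the quantities defined by the first $n$ steps. Suppose that $n\max_{k<H}\{c_k(n)+b_k(n)^2\}\le R$ for all large $n$, where $R\ge1$. By \eqref{eq:chain}, it suffices to show that $R\ge cH/\log H$.

The recursion $c_0(t)=(1-\eta_t)^2c_0(t-1)+\eta_t^2$ gives, for large $t$,
\[
(t-1)\eta_t^2\le tc_0(t)-(t-1)c_0(t-1)+2R\eta_t .
\]
Let $m$ be large, $n=\lceil5R\rceil m$ and $\tau=\sum_{m<t\le n}\eta_t$. Summing over $m<t\le n$ and applying Cauchy--Schwarz,
\[
\tau^2\le(1+\log\lceil5R\rceil)\,R(1+2\tau),\qquad\text{so}\qquad\tau\le3R(1+\log\lceil5R\rceil).
\]
Suppose that $\tau\le H/4$. Markov's inequality gives $\PP(t_{H-1}>m)\le1/4$. Also $b_{H-1}(n)\le\sqrt{R/n}\le1/4$. Hence $\sum_{t\le m}p_{H-1}(t)\ge1/2$, and $c_{H-1}(n)\ge1/(4m)>R/n$, a contradiction. Therefore $12R(1+\log\lceil5R\rceil)\ge H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
Let $j=n-t$. If $j\ge2$, then \eqref{eq:ldvar} gives $s_t^2\ge\eta j^2/(12n)$. Lemma \ref{lem:bern}(a) then gives $p_k(t)\le\sqrt{3\pi\eta/(2n)}\le\sqrt{5\eta/n}$. If $j\le1$, then $p_k(t)\le\eta/n$. Now apply Lemma \ref{lem:replay}(a),(c),(d).
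\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ties}]
For fixed $t$, put $a_j=\eta_j\prod_{j<i\le t}(1-\eta_i)$ for $1\le j\le t$, and $a_0=1-\sum_{j\ge1}a_j$.

\emph{Step I: upper bound.} Fix $\lambda>0$ and $\theta=\lambda\bar\eta$. Define $W=0$ in layer $0$, and
\[
W(x)=\theta^{-1}\log\E e^{\theta\{R_1(x)+W(S_1(x))\}},\qquad W(s)=\max_aW(s,a).
\]
Then $e^{\theta W(x)}$ is the exponential moment of the total reward under some policy. Jensen's inequality and Hoeffding's lemma give $Q^\star\le W\le Q^\star+\theta/8$.

We claim that $\E e^{\lambda Q^\diamond_t(x)}\le A^{h-1}e^{\lambda W(x)}$ for all $t$ and all $x$ in layer $h$. By induction, $V_j(s)=\max_aQ_j^\diamond(s,a)$ satisfies $\E e^{\lambda V_j(s)}\le A^{h-1}e^{\lambda W(s)}$ in layer $h-1$. Given the lower layers, the conditional mean of $e^{\lambda Q_t^\diamond(x)}$ is $e^{\lambda a_0Q^\star(x)}\prod_j\psi_j$, where
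\[
\psi_j=\int e^{\lambda a_j\{r+V_{j-1}(s)\}}\,\PP(R_1(x)\in dr,S_1(x)\in ds).
\]
For $a_j>0$, Minkowski's inequality, followed by Jensen's inequality with $\lambda a_j\le\theta$, gives $\|\psi_j\|_{L^{1/a_j}}\le(A^{h-1}e^{\lambda W(x)})^{a_j}$. H\"older's inequality proves the claim.

Optimizing $\lambda$ gives $\PP(Q_n^\diamond(x)-Q^\star(x)>z)\le A^He^{-2z^2/\bar\eta}$. So the positive part of this error has second moment at most $\bar\eta(1+H\log A)/2$. Since $Q_n^\diamond\ge\bar Q_n$, the negative part has second moment at most $\kappa/4\le\bar\eta/4$, by \eqref{eq:mc}. Finally, $\bar\eta\le CH/n$ and $|Q_n-Q^\diamond_n|_\infty\le1/n$.

\emph{Step II: lower bound.} Give each layer a live state with two identical actions, and a dead state. With probability $q=1/H$, an action at a live state pays $1$ and leads to the dead states, which pay nothing thereafter. Otherwise it pays $0$ and leads to the next live state. Let $y_t(h)=1-\E\max_aQ_t(h,a)$ at the live state of layer $h$. Its target value is $(1-q)^h$.

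Let $m=\lceil2n/H\rceil$. Bound the maximum from below by the action with more payments among the last $m'=\min(m,t)$ steps. If $U$ is the difference of the two counts, each of these samples of the chosen action has mean reward $q+\E|U|/(2m')$. We have $m'q\le\E U^2\le2m'q$ and $\E U^4\le\E U^2+3(\E U^2)^2$. H\"older's inequality therefore gives
\[
\frac{\E|U|}{2m'}\ge\delta:=\frac q{2\sqrt{1+6mq}} .
\]
The layers have independent samples, so
\[
y_t(h)\le a_0+\sum_{j=1}^ta_j\big(1-q-\delta\mathbf 1\{t-j<m\}\big)\,y_{j-1}(h-1).
\]
Iterate this along the clock, with $t_{-1}=n+1$. If $N_0\ge H$, at least half of the $H$ spacings $t_{k-1}-t_k$ are at most $m$. Hence
\[
y_n(H)\le(1-q)^H(1-\delta)^{H/2}+\PP(N_0<H).
\]
Now $|y_n(H)-(1-q)^H|\le2\sqrt{\mathcal R_n}$, and $\PP(N_0<H)\le2\sqrt{\mathcal R_n}$ by \eqref{eq:chain}. Since $(1-q)^H\ge1/4$ and $cH/\sqrt n\le H\delta\le1/2$, we obtain $\sqrt{\mathcal R_n}\ge cH/\sqrt n$.
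\end{proof}

\section{Auxiliary Results}\label{app:aux}
\begin{lemma}\label{lem:bern}
Let $N$ be a sum of independent Bernoulli variables, with mean $\tau$ and variance $s^2$. Let $\phi$ be the standard normal density.
\begin{enumerate}
\item[(a)] $\max_k\PP(N=k)\le\sqrt{\pi/8}/s$.
\item[(b)] $\sup_k|s\PP(N=k)-\phi((k-\tau)/s)|\to0$ as $s\to\infty$.
\item[(c)] For every $u>0$ with $u\ge\tau$, $\ \sum_k\PP(N=k)^2\ge(1-e^{-2u})/(2\sqrt{\pi u})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\alpha_i$ be the success probabilities. The characteristic function of $N$ satisfies
\[
|\varphi(\theta)|^2=\prod_i\{1-4\alpha_i(1-\alpha_i)\sin^2(\theta/2)\}.
\]
So $|\varphi(\theta)|\le e^{-2s^2\theta^2/\pi^2}$ on $[-\pi,\pi]$, and Fourier inversion gives (a). The same bound, the central limit theorem and dominated convergence give (b).

For $0\le y\le1/2$ we have $e^{-4\alpha y}\le1-4\alpha y+8\alpha^2y^2\le1-4\alpha(1-\alpha)y$. Thus $|\varphi(\theta)|^2\ge e^{-u\theta^2}$ for $|\theta|\le\pi/2$. Parseval's identity and $\operatorname{erfc}(z)\le e^{-z^2}$ give (c).
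\end{proof}

\begin{lemma}\label{lem:energy}
Let $K\ge C$ be an integer. For $0\le k<K$, let $w_k$ be proportional to $(k+1)^{-1/2}$, with $\sum_kw_k=1$. Put $\bar c_K=\sum_{k<K}w_kc_k$. Every schedule with $T\ge K-K^{3/4}$ satisfies
\[
n\bar c_K\ge(1-CK^{-1/8})\sqrt{K/\pi}.
\]
Suppose also that $n\bar c_K\le(1+\varepsilon)\sqrt{K/\pi}$ with $\varepsilon\in[0,1]$, and put $\delta^2=\varepsilon+CK^{-1/8}$. Then there are $\tilde\eta_t\in[0,\eta_t]$, with sum $K-K^{3/4}$, such that $\tilde\eta_t=\eta_t$ for $t>2\delta n+1$ and
\[
\sum_t\Big|\tilde\eta_t-\frac{2K}n\Big(1-\frac tn\Big)\Big|\le6\delta K+2 .
\]
\end{lemma}
\begin{proof}
Let $L=K^{3/4}$, and suppose that $\tau_t+L<K$. Chebyshev's inequality gives
\[
\sum_{k\ge\tau_t+L}\PP(N_t=k)^2\le(K/L^2)^2=1/K .
\]
For $k<\tau_t+L$ we have $w_k\ge\{4K(\tau_t+L+1)\}^{-1/2}$. Lemma \ref{lem:bern}(c) with $u=\tau_t+L$ now gives
\[
\sum_{k<K}w_k\PP(N_t=k)^2\ge\frac{1-CK^{-1/2}}{4\sqrt{\pi K}\,(\tau_t+L)} .
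\]
Put $u_t=\sqrt{\min(\tau_t+L,K)}$ and $d_t=u_{t-1}-u_t$. Then $0\le d_t\le\eta_t/(2\sqrt{\tau_t+L})$, and $d_t=0$ when $\tau_t+L\ge K$. Multiply the last display by $\eta_t^2$ and sum over $t$:
\begin{equation}\label{eq:energy}
\bar c_K\ge\frac{1-CK^{-1/2}}{\sqrt{\pi K}}\sum_td_t^2,\qquad\text{while}\qquad\sum_td_t=\sqrt K-\sqrt L .
\end{equation}
Cauchy--Schwarz proves the first claim.

Under the additional assumption, \eqref{eq:energy} gives $\sum_t(d_t-\sqrt K/n)^2\le\delta^2K/n$. Hence $\sum_t|d_t-\sqrt K/n|\le\delta\sqrt K$. With $\ell_t=\sqrt K(1-t/n)$, it follows that
\[
|u_t-\ell_t|\le\delta\sqrt K+\sqrt L\le2\delta\sqrt K .
\]
Define $\tilde\eta_t=u_{t-1}^2-u_t^2=d_t(u_{t-1}+u_t)$. These numbers lie in $[0,\eta_t]$ and sum to $K-L$. For $t>2\delta n+1$ we have $u_{t-1}<\sqrt K$, so $\tilde\eta_t=\eta_t$. The two preceding bounds give
\[
\sum_t\Big|\tilde\eta_t-\frac{\sqrt K}n(\ell_{t-1}+\ell_t)\Big|\le2\delta K+4\delta K .
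\]
Finally, $\sqrt K(\ell_{t-1}+\ell_t)/n=(2K/n)(1-t/n)+K/n^2$, and $K\le2T\le2n$.
\end{proof}

\begin{lemma}\label{lem:replay}
Let $B=H$ in the discounted setting and $B=1$ in the episodic setting. The sequences $Q_t,Q_t^\diamond,\bar Q_t$ take values in $[0,B]$, and the following hold.
\begin{enumerate}
\item[(a)] $|Q_n-Q^\diamond_n|_\infty$ is at most $e^{-T/H}|Q_0-Q^\star|_\infty$ in the discounted setting, and at most $\PP(N_0<H)$ in the episodic setting.
\item[(b)] Given a clock $\omega$, let $x_0=x$ and $x_{k+1}=X_{t_k}(x_k)$. Stop when the clock is exhausted or the terminal layer is reached. Put $F_\omega=Q^\star(x)+\sum_k\gamma^kZ_{t_k}(x_k)$. Then $\bar Q_n(x)=\sum_\omega\PP(\omega)F_\omega$. For each $\omega$, we have $F_\omega\in[0,B]$ and $\E F_\omega=Q^\star(x)$.
\item[(c)] For either sign and $z>0$,
\[
\PP\big(\pm(\bar Q_n(x)-Q^\star(x))\ge z\big)\le e^{-2z^2/(\rho B^2)}
\]
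with $\rho=\bar\eta$. In the episodic setting one may take $\rho=\max_{k,t}p_k(t)$.
\item[(d)] $Q^\diamond_n\ge\bar Q_n$, and $\PP(Q_n^\diamond\ne\bar Q_n)\le2nD\,e^{-g^2/(2B^2\bar\eta)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The range follows by induction. In the episodic setting, each entry stays below the largest total reward possible from its pair.

(a) In the discounted setting, each step contracts the maximum norm by the factor $1-\eta_t/H$. In the episodic setting, let $e_t(h)$ be the largest difference in layer $h$. Then $e_t(0)=0$, $e_0(h)\le1$, and
\[
e_t(h)\le(1-\eta_t)e_{t-1}(h)+\eta_te_{t-1}(h-1).
\]
By induction, $e_t(h)\le\PP(|\omega\cap[1,t]|<h)$.

(b) If the path stops after $l$ moves, telescoping gives
\[
F_\omega=\sum_{k<l}\gamma^kR_{t_k}(x_k)+\gamma^lQ^\star(x_l)\in[0,B].
\]
The times $t_k$ are distinct, so each move uses a fresh sample and $\E F_\omega=Q^\star(x)$. Conditioning on whether $n\in\omega$ shows that $\sum_\omega\PP(\omega)F_\omega$ obeys the recursion of $\bar Q_n(x)$.

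(c) We use Finner's inequality \cite{Finner}. Let each $f_\omega\ge0$ be a function of a subset $E_\omega$ of a finite family of independent random elements. Let $\alpha_\omega\ge0$ satisfy $\sum_{\omega:\,i\in E_\omega}\alpha_\omega\le1$ for every element $i$. Then
\[
\E\prod_\omega f_\omega^{\alpha_\omega}\le\prod_\omega(\E f_\omega)^{\alpha_\omega}.
\]
Take $\alpha_\omega=\PP(\omega)/\rho$ and $f_\omega=\exp\{\lambda\rho(F_\omega-Q^\star(x))\}$. In general, let the elements be the batches of samples drawn at each time; batch $t$ is used with probability at most $\eta_t$. In the episodic setting, split each batch by layer; the part of batch $t$ lying $k$ layers below $x$ is used with probability at most $p_k(t)$. In both cases the condition holds. Hoeffding's lemma gives $\E e^{\lambda(\bar Q_n(x)-Q^\star(x))}\le e^{\lambda^2\rho B^2/8}$ for all real $\lambda$, and Chernoff's bound gives (c).

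(d) The inequality follows by induction, because the maximum dominates the value at $\pi^\star$. If $|\bar Q_t-Q^\star|_\infty<g/2$ for all $t\le n$, then $\pi^\star$ is greedy for every $\bar Q_t$, and the two sequences coincide. Apply (c) to each initial segment of the schedule and each pair, with $z=g/2$, and take a union bound.
\end{proof}

\end{document}
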